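\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\nr{n_{\mathrm r}}
\def\Xr{X_{\mathrm r}}
\def\Zr{Z_{\mathrm r}}
\def\Sn{\widehat\Sigma}
\def\Sr{\widehat\Sigma_{\mathrm r}}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Iterated REMI: The minimax trade-off between reference panel size and rounds of marginal information in sparse Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with marginal information (REMI) fits a sparse linear model from the marginal statistics of $n$ individuals and a reference panel of $\nr$ others. At a fixed signal-to-noise ratio, it matches the complete data in the worst case only if $\nr$ is of order $n$. We determine how much smaller the panel can be when pooled marginal statistics of residuals may be requested in $T$ adaptive rounds. Consider a Gaussian design with $p$ predictors, $s$ nonzero effects, signal variance at most $h^2$ and noise variance $\sigma^2$. Put $L=\log(ep/s)$ and $N=\min(n,\nr)$. If $N\gtrsim sL$ and $s\gtrsim T^2\log(eT)$, the minimax prediction error is of order
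\[
\min\Big\{h^2,\frac{\sigma^2sL}{n}\Big\}+h^2\Big(\Theta(1)\,\frac{s+sL/T}{N}\Big)^{T},
\]
with absolute constants. The lower bound holds for every adaptive randomized procedure, with dense queries and exact answers, and has a matching version for phenotyped panels. The rate shows that the cost $sL$ of finding the support is divided among the rounds, while earlier guarantees pay it in every round. One weighted Lasso per round attains the rate under a sparse eigenvalue condition. An exponential-time sampler attains it for every covariance matrix.
\end{abstract}
Keywords: Marginal information, reference panel, round complexity, minimax lower bound.

\section{Introduction}

Sparse regression is a standard way to relate a response to a very large number of predictors. Suppose that $n$ individuals follow the linear model
\begin{equation}\label{model}
y=X\beta^*+\epsilon,\qquad X\in\R^{n\times p},
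\end{equation}
where $\beta^*$ has at most $s$ nonzero entries and the errors have variance $\sigma^2$. With access to $(X,y)$, the best possible prediction error is of order $\sigma^2s\log(ep/s)/n$ \cite{RWY}, and penalized methods such as the Lasso \cite{Tib} come close to it.

In genome-wide association studies (GWAS), the analyst seldom has $(X,y)$. The individual records stay with the members of a consortium, which publishes one association statistic for each variant. Huang, Jiao, Liu and Yang \cite{REMI} formulated this setting as regression with marginal information (REMI). The data are the vector $X^\top y/n$ and a reference panel $\Xr$ of $\nr$ individuals from the same population. They asked how a small panel can be enough. Their error bound, however, reaches the complete-data rate only if $\nr$ is comparable to $n$, and Li, Cai and Li \cite{LCL} later showed that no estimator avoids this in the worst case.

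That impossibility result concerns a single release. A consortium that cannot share its records can still subtract a proposed predictor from the phenotype and repeat the scan, and the output is again marginal information. We ask how the required panel size depends on the number of such rounds.

Earlier work falls into three groups. (a) Methods with one round. Penalized estimators were proposed in \cite{Mak,REMI} and extended to several tasks in \cite{KD}. For Gaussian designs with bounded eigenvalues and signal variance $h^2$, the minimax rate is $(\sigma^2+h^2)s\log p/n+h^2s\log p/\nr$ \cite{LCL}. (b) Methods with several rounds. Combining a global gradient with the curvature of a small sample is the idea behind DANE \cite{DANE}, its sparse and likelihood versions \cite{WKSZ,JLY,FGW}, and the iterative Hessian sketch \cite{PW}. For sparse models, the guarantees known to us multiply the squared error in each round by a factor of order $s\log(ep/s)/\nr$ at best. (c) Lower bounds for several rounds. The multi-round bounds in \cite{AS,LP} restrict the form of the iterates. Those in \cite{BHSW,DEM} allow arbitrary algorithms, but the algorithm has neither a sample from the design nor a sparsity assumption to exploit. Those in \cite{CMW,MW} concern designs with independent entries, in a proportional limit with a fixed number of rounds.

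Three questions remain after this work. First, are the rounds used by the methods in (b) necessary? Each answer contains $p$ exact real numbers about only $s$ unknown effects, so a few well-designed dense queries might conceivably be enough. Second, must the factor $\log(ep/s)$ be paid in every round? Third, does the optimal rate depend on eigenvalue conditions, which are doubtful under strong linkage disequilibrium (LD)?

We answer these questions for Gaussian designs when $n$ and $\nr$ exceed a constant multiple of $s\log(ep/s)$, which is the sample size regime of \cite{REMI,LCL}. The lower bound also needs $s\gtrsim T^2\log(eT)$. Over $T$ rounds, the optimal factor per round is of order
\[
\frac{s}{\min(n,\nr)}\Big(1+\frac{\log(ep/s)}{T}\Big).
\]
It is the same over all covariance matrices as over those with bounded sparse eigenvalues. To our knowledge this is the first lower bound for unrestricted multi-round procedures that hold a reference sample.

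Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} gives two algorithms. Section~\ref{sec:theory} states the bounds and their consequences, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{The iterated REMI model}\label{sec:model}

\subsection{The model}

The rows of $X$ and of $\Xr\in\R^{\nr\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ unknown and possibly singular. The error $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of them, and $\|\beta^*\|_0\le s\le p$. Write $\Sn=X^\top X/n$, $\Sr=\Xr^\top\Xr/\nr$, $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\|u\|_{\mathrm r}^2=u^\top\Sr u$. A norm without a subscript is the Euclidean or the operator norm. The excess prediction error of $b$ on a new individual is $\|b-\beta^*\|_\Sigma^2$.

A \emph{$T$-round procedure} starts with $\Xr$. In round $t=1,\dots,T$ it chooses $b_t\in\R^p$ and receives
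\begin{equation}\label{answer}
g_t=X^\top(y-Xb_t)/n .
\end{equation}
It then returns $\widehat\beta=b_{T+1}$. Each $b_t$ may be any measurable function of the panel, the earlier answers and independent randomness. REMI is the case $T=1$, $b_1=0$. Throughout,
\[
L=\log(ep/s),\qquad N=\min(n,\nr),\qquad H=s\,(1+L/T).
\]

\subsection{Iterated REMI in GWAS}

In a GWAS, $b_t$ holds the weights of a polygenic score, and $g_t$ is the pooled association scan of the phenotype minus that score. As in \cite{DANE,WKSZ,JLY}, we use the panel to add the score back. This gives corrected marginal information and a loss of REMI type,
\[
\widetilde y_t=g_t+\Sr b_t,\qquad Q_t(b)=b^\top\Sr b-2b^\top\widetilde y_t .
\]
With $\widetilde\epsilon=X^\top\epsilon/n$, direct expansion shows that
\begin{equation}\label{expand}
Q_t(b)-Q_t(\beta^*)=\|b-\beta^*\|_{\mathrm r}^2-2(b-\beta^*)^\top\xi_t,\qquad
\xi_t=(\Sn-\Sr)(\beta^*-b_t)+\widetilde\epsilon .
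\end{equation}
The LD mismatch $\Sn-\Sr$ therefore acts only on the current error.

\section{Algorithms and practical issues}\label{sec:alg}

\subsection{Algorithms}

Both algorithms start from an $s$-sparse vector $b_1$, normally zero. They use constants $K_1,K_2,K_3$ and a noise estimate $\widehat v_t$ defined in Section~\ref{sec:tuning}. Algorithm~\ref{alg1} removes the penalty from the variables already selected, as in multi-stage convex relaxation \cite{TZ}. Algorithm~\ref{alg2} draws a support by exponential weights, in the spirit of \cite{RT}. It enumerates all supports, and serves to show what is statistically possible under arbitrary LD. If $\widehat v_t=0$ or a step is undefined, the current value is returned.

\begin{algorithm}[ht]
\caption{Iterated REMI by weighted Lasso}\label{alg1}
\For{$t=1,\dots,T$}{
Request $g_t$. Set $\cA_t=\supp(b_t)$ and $\lambda_t=K_1\sqrt{L\widehat v_t}$\;
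Let $\widetilde b_t$ minimize $Q_t(b)+2\lambda_t\sum_{j\notin\cA_t}|b_j|$\;
Form $b_{t+1}$ by keeping the entries of $\widetilde b_t$ larger than $K_2\lambda_t$ in absolute value\;}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Iterated REMI by sampling supports}\label{alg2}
\For{$t=1,\dots,T$}{
Request $g_t$. Set $\eta_t=1/(K_3\widehat v_t)$\;
For each set $S$ of size $s$, let $b^S$ minimize $Q_t$ among vectors supported on $S$\;
Draw $S_{t+1}=S$ with probability proportional to $\exp\{-\eta_tQ_t(b^S)\}$, and set $b_{t+1}=b^{S_{t+1}}$\;}
\end{algorithm}

\subsection{Reference panel}\label{sec:panel}

The same panel is used in every round. We call it \emph{phenotyped} if the analyst also sees $y_{\mathrm r}=\Xr\beta^*+\epsilon_{\mathrm r}$, with independent $\epsilon_{\mathrm r}\sim\mathcal N(0,\sigma^2I)$. This describes a group that owns one cohort of a consortium. It also describes the central machine in \cite{WKSZ,JLY}, which can subtract its own contribution from the pooled gradient.

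\subsection{Choice of the regularization parameters}\label{sec:tuning}

No validation sample is needed, because the answer $g_t$ reveals the size of the current error. Given $s$ and $\sigma$, set
\[
\widehat v_t=\frac{\widehat e_t^{\,2}}{N}+\frac{\sigma^2}{n},\qquad
\widehat e_t=\max\{g_t^\top u:\ \|u\|_0\le2s,\ \|u\|_\circ\le1\}.
\]
Here $\|\cdot\|_\circ$ is $\|\cdot\|$ for Algorithm~\ref{alg1} and $\|\cdot\|_{\mathrm r}$ for Algorithm~\ref{alg2}. In the first case, $\widehat e_t$ is the length of the $2s$ largest entries of $g_t$ in absolute value.

\section{Theoretical properties}\label{sec:theory}

Following \cite{ZH}, we say that $\Sigma$ satisfies the sparse Riesz condition $\mathrm{SRC}(\kappa,k)$ if
\[
\kappa^{-1}\|u\|^2\le\|u\|_\Sigma^2\le\kappa\|u\|^2\quad\text{whenever }\|u\|_0\le k .
\]

\begin{theorem}\label{upper}
Let $b_1$ be $s$-sparse and possibly data dependent, and consider the bound
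\begin{equation}\label{ub}
\|b_{T+1}-\beta^*\|_\Sigma^2\le C\,\frac{\sigma^2sL}{n}+\Big(\frac{CH}{N}\Big)^T\|b_1-\beta^*\|_\Sigma^2 .
\end{equation}

(i) For each $\kappa\ge1$ there are $K,K_1,K_2,C$, depending only on $\kappa$, with the following property. If $\Sigma$ satisfies $\mathrm{SRC}(\kappa,Ks)$ and $N\ge CsL$, then with probability at least $1-10e^{-s}$, Algorithm~\ref{alg1} satisfies \eqref{ub} for all $T\ge1$.

(ii) There are absolute constants $K_3,C$ such that, for every $\Sigma$, if $N\ge CsL$ and $1\le T\le s$, then Algorithm~\ref{alg2} satisfies \eqref{ub} with probability at least $1-(T+12)e^{-s}$.
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that the following holds. Let $T\ge1$, $K\ge2$, $h>0$, $\sigma\ge0$, $N\ge CKsL$ and $s\ge CT^2\log(eT)$.

(i) For every $T$-round procedure, there are a matrix $\Sigma$ satisfying $\mathrm{SRC}(2,Ks)$ and an $s$-sparse $\beta^*$ with $\|\beta^*\|_\Sigma\le h$ such that, with probability at least $1/2$,
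\begin{equation}\label{lb}
\|\widehat\beta-\beta^*\|_\Sigma^2\ge c\min\Big\{h^2,\frac{\sigma^2sL}{n}\Big\}+h^2\Big(\frac{cH}{N}\Big)^T .
\end{equation}

(ii) All eigenvalues of $\Sigma$ can be required to lie in $[1/2,2]$ if $p$ is replaced by $\min(p,N)$ in the definition of $H$.

(iii) If the panel is phenotyped and $\nr\le n$, then (i) and (ii) hold with the factor $h^2$ in the last term replaced by $\min\{h^2,\sigma^2H/\nr\}$.
\end{theorem}

\begin{rem}\rm
Theorem~\ref{upper} with $b_1=0$ matches \eqref{lb}, using the zero estimator when $h^2\le\sigma^2sL/n$. The case $T=1$ has the form found in \cite{LCL}. Part (iii) is matched as well. Best subset regression on a phenotyped panel gives $\|b_1-\beta^*\|_\Sigma^2\le C\sigma^2sL/\nr$, by the basic inequality and Lemma~\ref{dev} applied to the panel. Since $sL\le TH\le2^TH$, the remaining factor is absorbed in $C^T$. When $h\asymp\sigma$, the panel phenotypes are thus worth one round.
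\end{rem}

\begin{rem}\rm
Let $\sigma>0$, and let $R=nh^2/(\sigma^2sL)\ge1$ be the ratio of the signal variance to the complete-data rate. Under the hypotheses of the theorems, the condition
\[
\min(n,\nr)\ \gtrsim\ s\Big(1+\frac LT\Big)R^{1/T}
\]
is necessary and sufficient, up to constants, for attaining the complete-data rate. If $h\asymp\sigma$, one round needs $\nr\gtrsim n$ and two rounds need $\nr\gtrsim\sqrt{nsL}$. Two further cases show how sharp the resulting round counts are.

Suppose that $h\asymp\sigma$, $\log p=O(\log n)$, $sL\asymp n^a$ and $\nr\asymp n^b$, with $0<a<b\le1$. Then the least number of rounds is exactly $\lceil(1-a)/(b-a)\rceil$. With fewer rounds, every procedure loses a power of $n$.

Suppose instead that $\nr\le n$ is a large fixed multiple of $sL$, and that $R\to\infty$ with $\log R\le\min(L,\sqrt s)$. Then the least number of rounds is $(1+o(1))\log R/\log\log R$. A contraction of order $sL/\nr$ per round would need order $\log R$ rounds.
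\end{rem}

\begin{rem}\rm
The upper bounds come from the fact that an effect is hard to locate only in the few rounds in which its size is near the noise level. Under arbitrary LD, this count is replaced by a telescoping product of partition functions, using the localized priors of \cite{Cat}.

The lower bound places the effects on $T+1$ scales, a device also used in sparse recovery \cite{DIPW}. A conjugate prior makes the unobserved Gram matrix rotationally invariant after whitening by the panel. We then simulate each round exactly from one Gaussian observation and three linear measurements, and show that these uncover at most one more scale. Conditioning Wishart matrices on adaptive queries appears in \cite{BHSW}, simulation by rotational invariance in \cite{Chewi}, and an asymptotic reduction to Gaussian observations in \cite{CMW,MW}.
\end{rem}

\section{Discussion}\label{sec:disc}

We have determined the exchange rate between reference individuals and rounds of marginal information, up to a constant factor in the panel size. A second round lowers the required size to the geometric mean of $n$ and $s\log(ep/s)$. Further rounds lower it at the stated rate, and no choice of queries does better.

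The results have several limits. They concern exactly sparse Gaussian models with $N\gtrsim sL$, so they do not cover a highly polygenic trait analyzed with a few hundred reference individuals. The lower bound is a worst case over LD and does not exclude gains from known block structure. It applies to the pooled answers \eqref{answer}, and not to the additional release of cohort-specific statistics or of the diagonal of $\Sn$. For covariance matrices with all eigenvalues bounded, our bounds match when $\log(eN/s)\gtrsim L$, and otherwise differ by at most a factor of order $L$ in the panel size. The constants have not been optimized, and we report no numerical study.

\section*{Appendix}

We use two standard facts. The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}. Also, $\P[\chi_k^2>2k+3x]\le e^{-x}$. Unnumbered constants may change from line to line, and $P_{\cK}$ is the orthogonal projection on $\cK$.

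Fix a set $S^*\supseteq\supp(\beta^*)$ of size $s$. For an index set $J$, define
\[
\delta(J)=\max_{M\in\{\Sn,\Sr\}}\sup|u^\top(M-\Sigma)u'|,\qquad \nu(J)=\sup|u^\top\widetilde\epsilon|,
\]
where $u,u'$ are supported on $J$ and have $\Sigma$-norm at most one.

\begin{lemma}\label{dev}
There are absolute constants $c_0,C_0$ such that $\E\exp\{c_0N\min(\delta(J),1)^2\}\le e^{3s}$ when $|J|\le3s$, and such that the following holds. If $K\ge2$ and $N\ge8C_0KsL$, there is an event $\cE$ of probability at least $1-10e^{-s}$ on which, for all $J\supseteq S^*$ with $j=|J\setminus S^*|\le Ks$,
\[
\delta(J)^2\le C_0(s+jL)/N\le1/4,\qquad \nu(J)^2\le C_0\sigma^2(s+jL)/n .
\]
\end{lemma}
\textbf{Proof of Lemma \ref{dev}.}
Whiten the variables in $J$ on the range of their covariance. The singular value bound gives $N\min(\delta(J),1)^2\le C(|J|+x)$ with probability at least $1-4e^{-x}$. Integration proves the first claim. Next, $\nu(J)^2\le(1+\delta(J))\|\Pi\epsilon\|^2/n$, where $\Pi$ projects on the columns of $X$ in $J$. We have $\|\Pi\epsilon\|^2\le\sigma^2(2|J|+3x)$ with probability at least $1-e^{-x}$. Take $x=2s+2jL$ and use a union bound, noting that $\binom pj\le e^{jL}(s/j)^j\le e^{jL+s}$.
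$\hfill\Box$

\medskip
Put
\[
e_t=\|b_t-\beta^*\|_\Sigma,\qquad v_t=e_t^2/N+\sigma^2/n,\qquad \nu_0^2=3C_0\sigma^2sL/n .
\]
Suppose that $\cE$ holds and that $b_t$ has at most $s$ nonzero entries outside $S^*$. Then $g_t^\top u\le(\frac32e_t+\nu_0)\|u\|_\Sigma$ for all $2s$-sparse $u$, while $g_t^\top(\beta^*-b_t)\ge(\frac12e_t-\nu_0)e_t$. On such vectors $\|\cdot\|_\circ$ is equivalent to $\|\cdot\|_\Sigma$, and $\nu_0^2/N\le\sigma^2/n$. Hence
\begin{equation}\label{vhat}
v_t/C_1\le\widehat v_t\le C_1v_t ,
\end{equation}
where $C_1\ge1$ depends only on $\kappa$ for Algorithm~\ref{alg1} and is absolute for Algorithm~\ref{alg2}. If $v_t=0$, the algorithm stops with zero error, so we assume $v_t>0$.

\begin{lemma}\label{book}
Let $0<\zeta\le1/2$. Suppose that $e_{t+1}^2\le C_2sLv_t$ for $t\le T$, and that $N\ge2C_2sL/\zeta$. Then either $e_{T+1}^2\le2C_2\sigma^2sL/(\zeta n)$, or
\begin{equation}\label{geo}
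v_{t+1}\le\zeta v_t\quad(t\le T)\qquad\text{and}\qquad
e_{T+1}^2\le e_1^2\Big(\frac2{NT}\sum_{t=1}^T\frac{e_{t+1}^2}{v_t}\Big)^T .
\end{equation}
\end{lemma}
\textbf{Proof of Lemma \ref{book}.}
We have $v_{t+1}\le\zeta v_t/2+\sigma^2/n$. If $v_t\le2\sigma^2/(\zeta n)$ for some $t\le T$, this inequality persists up to $T$, and the first alternative follows. Otherwise $v_{t+1}\le\zeta v_t$ and $v_t\le2e_t^2/N$ for all $t\le T$. Apply the arithmetic--geometric mean inequality to $\prod_te_{t+1}^2/e_t^2$.
$\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.}
We work on $\cE$. By Lemma~\ref{book}, it suffices to prove $e_{t+1}^2\le C_2sLv_t$, and then to show under \eqref{geo}, for a constant $\zeta$ of our choice, that
\begin{equation}\label{goal}
\sum_{t=1}^Te_{t+1}^2/v_t\le C(Ts+sL)=CTH .
\end{equation}

(i). Constants may depend on $\kappa$. Put
\[
f_t=|\cA_t\setminus S^*|,\qquad k_t=\sum_{j\notin\cA_t}\min(1,|\beta_j^*|/\lambda_t)\le s,\qquad O=(S^*\cup\cA_t)^c .
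\]
Assume inductively that $f_t\le s$. For $J\supseteq S^*\cup\cA_t$ with $j=|J\setminus S^*|\le2s$, Lemma~\ref{dev} gives
\[
\|(\xi_t)_J\|^2\le\kappa\{2\delta(J)e_t+\nu(J)\}^2\le C_3(s+jL)v_t .
\]
By \eqref{vhat}, we can choose $K_1$ so that $\lambda_t^2\ge16C_3Lv_t$. If $j'\le s$ entries of $\xi_t$ in $O$ exceed $\lambda_t/2$ in absolute value, the display gives $3j'\le s/L+f_t\le2s$. So there are at most $(s/L+f_t)/3$ such entries in all. Including them in $J$, we obtain for every $u$
\[
u^\top\xi_t\le\lambda_t\sqrt{s/L+f_t}\,\|u\|+\lambda_t\|u_O\|_1/2 .
\]
Suppose that the penalized objective at $\beta^*+u$ is at most its value at $\beta^*$. By \eqref{expand},
\begin{equation}\label{basic}
\|u\|_{\mathrm r}^2+\lambda_t\|u_O\|_1\le2\lambda_t\sqrt{s/L+f_t}\,\|u\|+2\lambda_t\sum_{j\in S^*\setminus\cA_t}\min(|u_j|,|\beta_j^*|).
\end{equation}
In particular, $\|u\|_1\le7\sqrt s\|u\|$. Split $u$ into blocks of $Ks$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $7\|u\|/\sqrt K$. Since $\Sr$ satisfies $\mathrm{SRC}(2\kappa,Ks)$,
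\[
\|u\|_{\mathrm r}\ge\big\{(2\kappa)^{-1/2}(1-7/\sqrt K)-7\sqrt{2\kappa/K}\big\}\|u\|\ge\|u\|/(2\sqrt\kappa)
\]
for a large enough integer $K=K(\kappa)$. The sum in \eqref{basic} is at most $\sqrt{k_t}\|u\|+\lambda_tk_t$, as is seen by separating the indices with $|\beta_j^*|>\lambda_t$. Thus the sublevel set is bounded, a minimizer exists, and
\begin{equation}\label{zt}
z_t:=\|\widetilde b_t-\beta^*\|^2/\lambda_t^2\le C_4(s/L+f_t+k_t)\le3C_4s ,
\end{equation}
where $C_4\ge1$ does not depend on $K_2$. Take $K_2^2=3C_4$.

Let $m_{t+1}$ count the $j\notin\cA_{t+1}$ with $|\beta_j^*|>2K_2\lambda_t$. At these indices, and at those in $\cA_{t+1}\setminus S^*$, the error of $\widetilde b_t$ exceeds $K_2\lambda_t$. Hence
\begin{equation}\label{fm}
f_{t+1}+m_{t+1}\le z_t/(3C_4)\le s ,
\end{equation}
which completes the induction. Comparing coordinates in the same way gives
\begin{equation}\label{thr}
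e_{t+1}^2/\kappa\le4\lambda_t^2z_t+\sum_j(\beta_j^*)^2\,1\{|\beta_j^*|\le2K_2\lambda_t\}.
\end{equation}
This proves $e_{t+1}^2\le C_2sLv_t$.

Now assume \eqref{geo}, with $\zeta$ so small that $\lambda_{t+1}\le\lambda_t/(2K_2)$. With $\lambda_0=\infty$, put
\[
a_t=\sum_j\min(1,|\beta_j^*|/\lambda_t)\,1\{|\beta_j^*|\le2K_2\lambda_{t-1}\}.
\]
For each $j\in S^*$, the last two nonzero contributions to $\sum_{t\le T}a_t$ are at most $1$, and the earlier ones are at most $1,\frac12,\frac14,\dots$. Therefore $\sum_{t\le T}a_t\le4s$. Since $k_{t+1}\le m_{t+1}+a_{t+1}$, \eqref{zt} and \eqref{fm} give
\[
z_{t+1}\le z_t/3+C_4(s/L+a_{t+1}),\qquad\text{so}\qquad\sum_{t\le T}z_t\le C(s+Ts/L).
\]
By \eqref{thr}, $e_{t+1}^2\le C\lambda_t^2(z_t+a_t)\le CLv_t(z_t+a_t)$, and \eqref{goal} follows.

\medskip
(ii). Use Lemma~\ref{dev} with $K=2$. All sets $S,S'$ below have size $s$, and $S_1\supseteq\supp(b_1)$. Let $a(S)$ be the $\Sigma$-distance from $\beta^*$ to the vectors supported on $S$. Rank the sets by increasing $a(S)$, breaking ties in a fixed way, and put
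\[
\mu(S)=1/\mathrm{rank}(S),\qquad Z(\eta)=\sum_Se^{-\eta a(S)^2}.
\]
These quantities are not random. The function $Z$ is nonincreasing, and
\begin{equation}\label{dom}
1\le Z(\eta)\le e^{sL},\qquad e^{-\eta a(S)^2}/Z(\eta)\le\mu(S),\qquad\sum_S\mu(S)\le1+sL .
\end{equation}
Define $\chi(S,S')=c_0N\min\{\delta(S^*\cup S\cup S'),1\}^2$ and
\[
\phi(S)=\log\sum_{S'}\mu(S')e^{\chi(S,S')}\ge0,\qquad W=\sum_S\mu(S)e^{\phi(S)}\ge1 .
\]
Lemma~\ref{dev} gives $\E W\le(1+sL)^2e^{3s}$. As $T\le s$, we have $H\ge s+L$. So $\log W\le CH$ with probability at least $1-e^{-s}$. Condition on data for which this and $\cE$ hold. Note that $\phi(S_1)\le\log W+sL$.

Consider round $t$. Write $D(S)=\|b^S-\beta^*\|_\Sigma\ge a(S)$ and $q(S)=Q_t(b^S)-Q_t(\beta^*)$. For $u$ supported on $S^*\cup S$, we have $|u^\top\xi_t|\le\rho(S)\|u\|_\Sigma$, where $\rho(S)=2\delta(S^*\cup S_t\cup S)e_t+\nu_0$. By \eqref{expand},
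\begin{equation}\label{sand}
D(S)^2/4-4\rho(S)^2\le q(S)\le3a(S)^2+\rho(S)^2 .
\end{equation}
Since $q(S^*)\le0$, the sampled set has $q(S_{t+1})\le2sL/\eta_t$ except with probability $e^{-sL}$. So, except with probability $Te^{-s}$, we have $e_{t+1}^2\le C_2sLv_t$ for all $t\le T$.

Take $K_3=80C_1/c_0$. Then \eqref{vhat} gives $\eta_t\rho(S)^2\le\chi(S_t,S)/10+2\eta_t\nu_0^2$. Under the weights $e^{-3\eta_ta(S)^2}/Z(3\eta_t)$, the mean of $\chi(S_t,S)$ is at most $\phi(S_t)$, by Jensen's inequality and \eqref{dom}. A second use of Jensen's inequality, with \eqref{sand}, gives
\[
\sum_Se^{-\eta_tq(S)}\ge Z(3\eta_t)\exp\{-\phi(S_t)/10-2\eta_t\nu_0^2\}.
\]
In the other direction, \eqref{sand} and \eqref{dom} give
\[
e^{-\eta_tq(S)}\le Z(\eta_t/8)\,\mu(S)\exp\{-\eta_tD(S)^2/8+\tfrac25\chi(S_t,S)+8\eta_t\nu_0^2\}.
\]
By H\"older's inequality, $\sum_S\mu(S)e^{2\chi(S_t,S)/5+\phi(S)/2}\le e^{2\phi(S_t)/5}W$. Let $\E_t$ denote expectation over the draw in round $t$. Combining these three bounds,
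\[
\E_t\exp\Big\{\frac{\eta_te_{t+1}^2}{8}+\frac{\phi(S_{t+1})}{2}\Big\}
\le W\,\frac{Z(\eta_t/8)}{Z(3\eta_t)}\exp\Big\{\frac{\phi(S_t)}{2}+10\eta_t\nu_0^2\Big\}.
\]
Divide the exponential on the left by the right side and multiply over $t$. The product has expectation at most one. So, except with probability $e^{-s}$,
\[
\frac18\sum_{t\le T}\eta_te_{t+1}^2\le s+\frac{\phi(S_1)}2+T\log W+\sum_{t\le T}\log\frac{Z(\eta_t/8)}{Z(3\eta_t)}+10\nu_0^2\sum_{t\le T}\eta_t .
\]
Assume \eqref{geo} with $\zeta=1/(24C_1^2)$. Then $\eta_{t+1}/8\ge3\eta_t$, so the sum of logarithms telescopes and is at most $sL$. The last term is at most $20\nu_0^2\eta_T\le CsL$. This proves \eqref{goal}.
$\hfill\Box$

\medskip
The next two lemmas prepare the lower bound. Let $W_d$ denote the Wishart law. Let $F_d(n_1,n_2)$ be the law on positive definite $d\times d$ matrices with density proportional to
\begin{equation}\label{Fd}
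\det(B)^{(n_1-d-1)/2}\det(I+B)^{-(n_1+n_2)/2}.
\end{equation}
It is invariant under orthogonal conjugation. Integrating the Wishart densities shows that it is the law of $B$ when $A^{-1}\sim W_d(n_2,I)$ and $B\mid A\sim W_d(n_1,A)$.

Suppose that $w_t=Bu_t$, where each $u_t$ is a function of $w_1,\dots,w_{t-1}$. Each step conditions on a linear function of $B$ that is fixed by the past. By induction, the conditional law of $B$ is \eqref{Fd} restricted to the affine space of matrices consistent with the answers.

\begin{lemma}\label{fresh}
In this setting, let $400d\le\min(n_1,n_2)\le C_5d$ and $t\le T\le d/100$. Let $\cL$ be a subspace of dimension at most $2T$, determined by $w_1,\dots,w_{t-1}$, that contains these vectors and $u_1,\dots,u_t$. Then, with probability at least $1-Ce^{-cd}$,
\[
\dist\big(w_t,\spn(w_1,\dots,w_{t-1})\big)\le C_6\dist(w_t,\cL),
\]
where $C_6$ depends only on $C_5$.
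\end{lemma}
\textbf{Proof of Lemma \ref{fresh}.}
Partition $B$ with a first block of size $j$, and put
\[
D=B_{22}-B_{21}B_{11}^{-1}B_{12},\qquad
\Psi=I+B_{21}\{B_{11}^{-1}-(I+B_{11})^{-1}\}B_{12}\succeq I .
\]
Then $\det B=\det B_{11}\det D$ and $\det(I+B)=\det(I+B_{11})\det(\Psi+D)$. So, given the first $j$ columns,
\begin{equation}\label{schur}
D_0:=\Psi^{-1/2}D\Psi^{-1/2}\sim F_{d-j}(n_1-j,n_2+j),
\end{equation}
and integrating out $D$ leaves the factor $\det(\Psi)^{-(n_2+j)/2}$. For $j=1$, this shows that, given $B_{11}$,
\[
\|B_{21}\|^2\sim B_{11}(1+B_{11})\,\chi^2_{d-1}/\chi^2_{n_2-d+2},
\]
with independent chi-squares. By the Wishart representation, all eigenvalues of $B$ lie within a factor $3$ of $n_1/n_2$, except with probability $Ce^{-cd}$. With the same exception,
\begin{equation}\label{off}
\|B_{21}\|^2\ge c\,(n_1/n_2)^2\,d\,(1/n_1+1/n_2)\ge(c/C_5)(n_1/n_2)^2 .
\end{equation}
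The same argument applies to $D_0$ when $j\le T$.

Now take the first block to be $\mathcal U=\spn(u_1,\dots,u_{t-1})$, and let $u=P_{\mathcal U^\perp}u_t$. Modulo $B\mathcal U=\spn(w_1,\dots,w_{t-1})$, the vectors $w_t$, $Bu$ and $Du$ coincide. So the left side of the claim is at most $\|B\|\|u\|\le3(n_1/n_2)\|u\|$. We may assume $u\ne0$. With $v=\Psi^{1/2}u$, we have $\|v\|\ge\|u\|$ and
\[
\dist(w_t,\cL)=\dist(Du,\cL\cap\mathcal U^\perp)\ge\dist\big(D_0v,\Psi^{-1/2}(\cL\cap\mathcal U^\perp)\big).
\]
By \eqref{schur} and \eqref{off}, the component of $D_0v$ orthogonal to $v$ has length at least $cC_5^{-1/2}(n_1/n_2)\|v\|$. Its direction is uniform. So its distance from any fixed subspace of dimension $2T+1$ is at least half its length, except with probability $Ce^{-cd}$.
$\hfill\Box$

\medskip
Exact linear measurements carry infinite information, so the following lemma uses a direct count in place of Fano's inequality.

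\begin{lemma}\label{hide}
Let $G^\top G$ satisfy $\mathrm{SRC}(2,2k)$. Fix $k$ disjoint groups of $M$ coordinates, where $M=1$ or $M\ge8^8$. Form $S$ by choosing one coordinate uniformly and independently from each group. Let $z_S\sim\mathcal N(0,I/k)$, $z_{S^c}=0$ and $x=Gz$. A possibly randomized observer sees $\|x\|$ and $Y=\Lambda x+\xi$, where $\xi$ is independent standard Gaussian noise and $\Lambda$ is fixed, with
\[
\|\Lambda\|^2\le J:=k\log(eM)/100 .
\]
The observer then chooses $a_1,\dots,a_q$ adaptively and learns each $a_l^\top x$ exactly. If $2\le q\le k/(8\log(ek))$, then
\[
\P\big[\dist(x,\spn(a_1,\dots,a_q))\le1/100\big]\le Ce^{-ck}.
\]
\end{lemma}
\textbf{Proof of Lemma \ref{hide}.}
Except with probability $Ce^{-ck}$, we have $1/2\le\|z\|\le2$, and at least $3k/4$ entries of $z$ exceed $1/(4\sqrt k)$ in absolute value. Let $E$ be the event that these properties hold and that the distance is at most $1/100$.

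Let $\P_0$ be the law with $Y=\xi$. Given $z$, the likelihood ratio has second moment $e^{\|\Lambda x\|^2}$, which is at most $e^{8J}$ when $\|z\|\le2$. Put $\Gamma=G_S^\top G_S$, and obtain $\P_1$ from $\P_0$ by taking $z_S\sim\mathcal N(0,2\Gamma^{-1}/k)$. As $I\preceq2\Gamma^{-1}\preceq4I$, we have $\P_0\le2^k\P_1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{com}
\P[E]\le e^{4J}\big(2^k\P_1[E]\big)^{1/2}.
\end{equation}
Under $\P_1$, the norm $\|x\|$ is independent of $S$. Given both, $x/\|x\|$ is uniform on the unit sphere of the column space $V$ of $G_S$. Condition on $\|x\|$, on $Y$ and on the observer's randomness. By rotational invariance, $q$ adaptively chosen orthonormal coordinates of a uniform point of this sphere have the same law as $q$ fixed ones. In particular, their joint density is at most $(k/2\pi)^{q/2}$.

\emph{The case $M=1$.} Project the $a_l$ on $V$ and orthonormalize them, adding a direction whenever one is dependent. The squared distance from $x/\|x\|$ to the resulting span has the $\mathrm{Beta}((k-q)/2,q/2)$ law. On $E$ it is at most $0.03^2$, because $\|x\|\ge1/3$. For $b\ge1$ we have $\P[\mathrm{Beta}(a,b)\le t]\le2^{a+b}t^a$. Hence $\P_1[E]\le0.06^{k/2}\le4^{-k}$, and \eqref{com} proves the claim.

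\emph{The case $M\ge8^8$.} The observer knows the projection $\widehat x$ of $x$ on the span. Let $\widehat z$ minimize $\|\widehat x-G\widehat z\|$ among $k$-sparse vectors, and let $\widehat S$ be its support. On $E$ we have $\|\widehat z-z\|\le0.03$. This forces $|\widehat S\cap S|\ge k/2$, since otherwise $\|\widehat z-z\|^2\ge1/64$. For a fixed set $\widehat S$ of size at most $k$, such an overlap has probability at most $2^kM^{-k/2}$.

Rescale so that $\|x\|=1$, and regard the measurements as linear forms in $z$. We encode the answers by Gaussian elimination. We maintain a set $I$ of pivots and a representation
\[
z=\bar z+\sum_{j\in S\setminus I}z_jf_j .
\]
Initially $I=\emptyset$, $\bar z=0$, and the $f_j$ are the standard basis vectors. Given the next form $a$, choose the pivot $i\in S\setminus I$ that maximizes $|a^\top f_i|$. For every $j\ne i$, whether in $S$ or not, put $c_j=a^\top f_j/a^\top f_i$, or $c_j=0$ if the denominator vanishes. Record the pair $(i,y)$, where
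\[
y=z_i+\sum_{j\in S\setminus(I\cup\{i\})}c_jz_j .
\]
Replace $\bar z$ by $\bar z+yf_i$, replace $f_j$ by $f_j-c_jf_i$, and add $i$ to $I$. The representation persists, and $a^\top f_j=0$ for the remaining $j\in S\setminus I$. So the answer equals $a^\top\bar z$. It follows that $\widehat S$ is a function of $(i_1,y_1,\dots,i_q,y_q)$, and that this function does not depend on $S$.

Given $S$, we have $(y_1,\dots,y_q)^\top=Uz_S$, where row $l$ of $U$ depends only on $y_1,\dots,y_{l-1}$. The entries of $U$ lie in $[-1,1]$, so $|y_l|\le\|z\|_1\le\sqrt{2k}$. Its pivot columns form a unit triangular matrix, so $\det(U\Gamma^{-1}U^\top)\ge2^{-q}$. Orthonormalize these $q$ forms successively, as forms in $x\in V$. The map from the resulting coordinates to the $y_l$ is triangular, and its diagonal coefficients have product $\det(U\Gamma^{-1}U^\top)^{1/2}$. Therefore the $y_l$ have joint density at most $(k/\pi)^{q/2}$ given $S$, on a cube of volume $(8k)^{q/2}$. Sum over the $(kM)^q$ pivot sequences, integrate over the cube, and average over $S$. This gives
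\[
2^k\P_1[E]\le(kM)^q(2k)^q\,4^kM^{-k/2}\le8^kM^{-3k/8}\le M^{-k/4}.
\]
By \eqref{com}, $\P[E]\le(eM)^{k/25}M^{-k/8}\le e^{-k}$.
$\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
It suffices to treat the two terms of \eqref{lb} separately. The first is the usual complete-data bound \cite{RWY}. Take $\Sigma=I$ and a Varshamov--Gilbert family of $e^{csL}$ unit vectors that are $s$-sparse and $c$-separated. After scaling by $\tau$, the Kullback--Leibler divergences are at most $4n\tau^2/\sigma^2$, also in case (iii). Fano's inequality applies with $\tau^2=c'\min(h^2,\sigma^2sL/n)$. We turn to the second term.

\medskip
\emph{Step 1: the prior.}
Let $d=\lfloor c_1N\rfloor$ for a small absolute constant $c_1$. For (i), let $p'=p$, and fix $G_0\in\R^{d\times p'}$ such that $G_0^\top G_0$ satisfies $\mathrm{SRC}(4/3,Ks)$. A scaled Gaussian matrix has this property with positive probability, because $N\ge CKsL$. For (ii), let $p'=\min(p,d)$ and take $G_0^\top G_0=I$. Put $L'=\log(ep'/s)$ and $H'=s(1+L'/T)$. In both cases $H'$ is within a constant factor of the $H$ in the statement. Draw $A^{-1}\sim W_d(\nr,I/\nr)$ and set
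\[
\Sigma=\mathrm{diag}(G_0^\top AG_0,\ I_{p-p'}).
\]
Thus $X=(ZG_0,X_0)$, where $Z$ has $\mathcal N(0,A)$ rows and $X_0$ is an independent standard Gaussian matrix. Define $\Zr$ in the same way for the panel.

If $L'\le20T$, put $k=s$ and $M=1$. Otherwise put $k=\lfloor s/(T+1)\rfloor$ and $M=\lfloor p'/k\rfloor\ge p'/s\ge8^8$. The hypothesis on $s$ gives, in either case,
\begin{equation}\label{kM}
k\log(eM)\ge H'/21,\qquad 9T\le k/(8\log(ek)).
\end{equation}
Let $z^{(0)},\dots,z^{(T)}$ be independent copies of the vector in Lemma~\ref{hide}, with the same groups among the first $p'$ coordinates, and independent of $A$. Set
\[
\beta^*=\tau\sum_{j=0}^T\gamma^jz^{(j)},\qquad\gamma^2=c_2H'/N\le1/4 ,
\]
where $c_2$ is a small constant fixed in Step 4. This vector is $s$-sparse. Take $\tau=h/6$, except in case (iii), where $\tau^2=\min(h^2/36,c_2\sigma^2H'/\nr)$ and we may assume $\sigma>0$.

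\medskip
\emph{Step 2: reduction to an invariant matrix.}
Let $G_0$ act on the first $p'$ coordinates of a vector in $\R^p$, and put $r_t=ZG_0(\beta^*-b_t)$.

We first remove $X_0$. In round $t$, it is multiplied on the right by the last $p-p'$ coordinates of $b_t$, and then on the left by the residual $y-Xb_t$. Let $\mathcal C$ and $\mathcal R$ be the spans of the right and left multipliers used so far. Given these products, $P_{\mathcal R^\perp}X_0P_{\mathcal C^\perp}$ is still standard Gaussian between the two complements, and the rest of $X_0$ is determined. So the new part of the right product can be generated as a known multiple of $P_{\mathcal R^\perp}\eta_t$, where $\eta_1,\dots,\eta_T\in\R^n$ are independent standard Gaussian vectors drawn in advance. The left product can be generated from earlier left products, from inner products of vectors already formed in $\R^n$, and from independent randomness. By induction, the residual in round $t$ is a linear combination of $\epsilon$ and the $\eta_j,r_j$ with $j\le t$. Its coefficients, and the answer $g_t$, can be generated from the Gram matrix of these vectors and their images under $Z^\top$.

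Rotate $\R^n$ so that $\epsilon,\eta_1,\dots,\eta_T$ are supported on the first $T+1$ coordinates. Given $A$, the rotated $Z$ has the same law and is independent of these vectors. Let $Z_0$ consist of its first $T+1$ rows, and $Z_1$ of the other $n_1=n-T-1$ rows. We reveal and condition on $Z_0$, $\Zr$, the other panel columns, and the rotated $\epsilon,\eta_j$. Put $n_2=2\nr+T+1$ and
\[
\Psi_0=\nr I+\Zr^\top\Zr+Z_0^\top Z_0,\qquad G=(\Psi_0/n_2)^{1/2}G_0,\qquad B=\Psi_0^{-1/2}Z_1^\top Z_1\Psi_0^{-1/2}.
\]
The posterior law of $A^{-1}$ is $W_d(n_2,\Psi_0^{-1})$. Hence $B\sim F_d(n_1,n_2)$, independently of $\beta^*$ and of any panel phenotypes. The hypotheses of Lemma~\ref{fresh} hold with an absolute $C_5$.

For small $c_1$, the eigenvalues of $A$ and of $\Psi_0/n_2$ lie in $[3/4,4/3]$, except with probability $Ce^{-cd}$. Then $G^\top G$ and $\Sigma$ satisfy $\mathrm{SRC}(2,Ks)$, the eigenvalue requirement holds in case (ii), and
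\begin{equation}\label{loss}
\|\widehat\beta-\beta^*\|_\Sigma^2\ge\|G(\widehat\beta-\beta^*)\|^2/2 .
\end{equation}
Until the last paragraph of the proof, we use only the condition on the revealed matrix $\Psi_0$, and do not condition on $A$.

Write $\theta=G\beta^*$, $\theta_t=Gb_t$, $u_t=\theta-\theta_t$ and $w_t=Bu_t$. Then
\[
Z_1^\top Z_1G_0(\beta^*-b_t)=\sqrt{n_2}\,\Psi_0^{1/2}w_t ,
\]
and the last $n_1$ coordinates contribute $n_2u_i^\top w_j$ to $r_i^\top r_j$. So the procedure can be run from the vectors $w_t$, the numbers $\theta^\top w_t$, and the vector $Z_0G_0\beta^*$. The latter consists of $T+1$ linear measurements of $\theta$.

\medskip
\emph{Step 3: exact simulation of a round.}
For $t\le T+1$, define
\[
\cK_t=\spn(\theta_1,\dots,\theta_t,w_1,\dots,w_{t-1}),\qquad\rho_t=\dist(\theta,\cK_t),\qquad\cL_t=\cK_t+\R\theta .
\]
When $t\le T$ and $\rho_t>0$, let $\psi_t=(\theta-P_{\cK_t}\theta)/\rho_t$, and decompose
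\[
w_t=P_{\cK_t}w_t+\alpha_t\psi_t+\omega_to_t ,
\]
where $\omega_t\ge0$ and $o_t$ is a unit vector in $\cL_t^\perp$. Lemma~\ref{fresh}, applied given $\theta$ and all other variables independent of $B$, shows that
\begin{equation}\label{angle}
\P[\rho_t>0,\ |\alpha_t|>C_6\omega_t]\le Ce^{-cd}.
\end{equation}

Let $O$ be an orthogonal map fixing $\cK_t$ pointwise. Replacing $\theta$ by $O\theta$ sends $u_j$ to $Ou_j$ for $j\le t$, while $Ow_j=w_j$ for $j<t$. By the invariance of \eqref{Fd}, it sends the conditional law of $w_t$ given $\theta$ and the past to its image under $O$. This has two consequences. The conditional law of the triple $(P_{\cK_t}w_t,\alpha_t,\omega_t)$ depends on $\theta$ only through $P_{\cK_t}\theta$ and $\|\theta\|$. Given the triple, $o_t$ is uniform on the unit sphere of $\cL_t^\perp$.

Consider a simulator that knows $\|\theta\|$, can make exact linear measurements of $\theta$, and receives in round $t$
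\[
Y_t=\frac{C_7\sqrt d}{\tau\gamma^{t-1}}\,\theta+\zeta_t,\qquad C_7=200(C_6+1),
\]
with fresh $\zeta_t\sim\mathcal N(0,I_d)$. It produces $w_t$ as follows.
\begin{enumerate}
\item It measures $\theta_t^\top\theta$. It now knows $P_{\cK_t}\theta$ and $\rho_t$, and it draws the triple from its conditional law. If $\alpha_t=\omega_t=0$, this determines $w_t$.
\item It puts $f=P_{\cK_t^\perp}Y_t$, draws a standard Gaussian vector $f'$ in $\cK_t^\perp$, and measures $f^\top\theta$ and $f'^\top\theta$.
\item It follows the unit half circle from $f/\|f\|$ through $f'/\|f'\|$ to $-f/\|f\|$. It takes the first point $\widehat f$ with $\widehat f^\top\psi_t=\alpha_t/\sqrt{\alpha_t^2+\omega_t^2}$, and outputs $w_t=P_{\cK_t}w_t+\sqrt{\alpha_t^2+\omega_t^2}\,\widehat f$.
\end{enumerate}
The measurements determine the inner products needed in item 3, and also $\theta^\top w_t$. If $\rho_t=0$ or no such point exists, the simulator \emph{stalls}. We then complete the process using $\theta$ itself. If the triple has been drawn, we supply an independent uniform $o_t$. All remaining answers are drawn from their true conditional laws.

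Given $\theta$, the past and the triple, the law of $(f,f')$ is invariant under orthogonal maps fixing $\cL_t$ pointwise. Item 3 commutes with these maps. Hence the simulated $o_t$ is uniform, and the completed process has exactly the true joint law with $\theta$.

If $\rho_t>\tau\gamma^{t-1}/100$ and $\|\zeta_t\|\le2\sqrt d$, then the cotangent of the angle between $f$ and $\psi_t$ is at least $(C_7/100-2)/2=C_6$. If also $|\alpha_t|\le C_6\omega_t$, the intermediate value theorem shows that there is no stall in round $t$.

\medskip
\emph{Step 4: one scale per round.}
For $t\le T+1$, let $E_t$ be the event that there is no stall before round $t$ and that $\rho_t\le\tau\gamma^{t-1}/100$. Condition on all $z^{(j)}$ with $j\ne t-1$, and write
\[
\theta=\theta^-+\tau\gamma^{t-1}x,\qquad x=Gz^{(t-1)}.
\]
An observer as in Lemma~\ref{hide} can run the first $t-1$ rounds of the simulator, stopping if it stalls. It obtains $\|\theta\|$ from $\|x\|$ and one measurement along $\theta^-$. It makes $T+1$ measurements for Step 2 and at most $3T$ for Step 3. It ends by measuring along a basis of $\cK_t$, which has at most $2T+1$ elements. The total is at most $9T$. The measured vectors span a space containing $\cK_t$ and $\theta^-$. So on $E_t$, that space is within $1/100$ of $x$.

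After centering, $Y_1,\dots,Y_{t-1}$ form a Gaussian observation of $x$ with
\[
\|\Lambda\|^2=C_7^2d\sum_{j<t}\gamma^{2(t-j)}\le2C_7^2d\gamma^2\le2C_7^2c_2H' .
\]
In case (iii), the observer also needs $y_{\mathrm r}=\sqrt{n_2}\,\Zr\Psi_0^{-1/2}\theta+\epsilon_{\mathrm r}$. Since $\|\Zr\Psi_0^{-1/2}\|\le1$, this adds at most $n_2\tau^2/\sigma^2\le3c_2H'$ to $\|\Lambda\|^2$. For small $c_2$, \eqref{kM} and Lemma~\ref{hide} give $\P[E_t]\le Ce^{-ck}$.

Exclude the events $E_t$, the events in \eqref{angle}, and the events $\|\zeta_t\|>2\sqrt d$. By induction on $t$, the simulator then never stalls, and
\[
\|G(\widehat\beta-\beta^*)\|\ge\rho_{T+1}>\tau\gamma^T/100 .
\]
As the simulation is exact, this inequality has the same probability in the original experiment.

Finally, exclude the failure of the eigenvalue bounds in Step 2, and the events $\|z^{(j)}\|>2$. Then $\|\beta^*\|_\Sigma\le4\sqrt2\,\tau\le h$, so $(\Sigma,\beta^*)$ belongs to the required class. By \eqref{loss},
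\[
\|\widehat\beta-\beta^*\|_\Sigma^2\ge c\,\tau^2(c_2H'/N)^T .
\]
The excluded events have total probability at most $CT(e^{-ck}+e^{-cd})$. This is at most $1/2$ when the constant in the hypotheses is large, since $k,d\ge s/(4T)$. Hence some parameter in the class has this error with probability at least $1/2$. As $T\ge1$, the leading constant can be absorbed in the base of the power. This proves (i), (ii) and (iii).
$\hfill\Box$

\end{document}
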